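# Testing the Conditional LATE Model with Many Unranked Judges: A Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conditional LATE model, one ranking of the instrument values must hold in every covariate cell, but the model does not say which. This paper determines which violations of that restriction can be detected when the instrument has many values, as in judge designs. We take a fixed number of cells and outcome values, comparable caseloads, and $J\to\infty$ judges whose small deviations from a common baseline are independent draws from a bounded distribution. Let $\lambda$ be the signal-to-noise ratio per judge. Suppose that $k$ is even, that $J\lambda^k\to\infty$ and $J\lambda^{k+2}\to0$, and that each judge hears at least $k$ cases per cell. Outside a null set of moment vectors, there are two possibilities. If commonly ranked judges can reproduce the first $k$ moments of the distribution, no test has asymptotic power above its level. If they cannot, one test, valid in finite samples, is consistent. For $k=2$ the testable restriction is complete positivity of the covariance matrix of judge effects. With first-stage data, this reduces to the familiar sign check on cross-subsample covariances if and only if there are at most four cells. The same test attains the minimax separation rate when $J^{-o(1)}\le\lambda\le\log J$ and caseloads per cell are at least $\log J$. The results extend to ordered treatments.

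**JEL Classification:** C12, C14, C26

**Keywords:** Monotonicity, Separability, Judge designs, Many weak instruments, Complete positivity, Minimax testing.

## 1 Introduction

The monotonicity condition of Imbens and Angrist (1994) is equivalent to a threshold-crossing model of treatment choice (Vytlacil, 2002). Chen and Xie (2022) show that, when the direction of monotonicity does not depend on the covariates, this model takes the separable form $D_z=\mathbf 1\{m(z)\ge q(X,U)\}$. The index $m$ then ranks the instrument values in the same way in every covariate cell. Applied work on judge designs relies on this implication. It checks that leniency predicts treatment in each subsample (Dobbie et al., 2018), or that leniency measured in one subsample predicts treatment in another (Bhuller et al., 2020).

The index $m$ is unknown, and with many judges of similar leniency it cannot be estimated well. The population restrictions are then a poor guide to what can be tested. There are tests of instrument validity in general (Kitagawa, 2015) and for judges in particular (Frandsen et al., 2023; Coulibaly et al., 2024), and a recent preprint addresses the difficulty of ranking judges (arXiv:2612.43978). For two instrument values, an unknown direction leads to a test of sign agreement (Gail and Simon, 1985; Kim, 2026). To our knowledge, this literature does not say what the best possible test can achieve as the number of judges grows, or whether the subsample checks leave any information unused.

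We answer both questions for a fixed number of cells and outcome values, comparable caseloads, and judges whose small deviations from a baseline are drawn independently from a bounded distribution. The answer depends on the concentration parameter, which is of order $J\lambda$. Below $J^{1/2}$, nothing can be tested. New restrictions become testable as it passes
$$J^{1/2},\quad J^{3/4},\quad J^{5/6},\quad J^{7/8},\ \dots$$
Past the threshold $J^{1-1/k}$, and before the next one, the testable content of the model is that the first $k$ moments of the judge distribution could have come from commonly ranked judges. This requires at least $k$ cases per judge and cell, and it leaves out a null set of moment vectors. Odd moments create no thresholds. The hierarchy is caused by the unknown ranking: if a ranking is supplied, every fixed violation is detectable at the first threshold.

The first step has an explicit form. Between $J^{1/2}$ and $J^{3/4}$, the testable restriction is that the covariance matrix of judge effects be completely positive. For first-stage data with at most four cells, this says only that all cross-cell covariances are nonnegative. The subsample check, applied to each pair of cells, then examines everything that can be examined, even though it can pass when about half of all pairs of judges are ranked in opposite ways. With five or more cells the check is incomplete, and we give an inequality that it misses. For stronger instruments, up to $\lambda=\log J$, we find the minimax separation rate, including its logarithmic factors.

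Our lower bounds use moment matching, which goes back to Lepski et al. (1999) and Cai and Low (2011). It was applied to shape restrictions with a known order by Juditsky and Nemirovski (2002). That the noise level determines how many moments of a mixture can be learned is known from Vinayak et al. (2019), Wu and Yang (2020) and Bandeira et al. (2020). Flammarion et al. (2019) study estimation, rather than testing, under a common unknown ranking. What is new here is the analysis of the moments that a common ranking permits, and the resulting detection boundary.

Section 2 states and proves the main result, and Section 3 draws its implications. Section 4 treats stronger instruments. Section 5 covers ordered treatments, and Section 6 concludes.

## 2 Testability Results

The instrument $Z$ takes values in $\{1,\dots,J\}$, which we call judges. The covariate $X$ takes $G$ values, which we call cells. The treatment $D=D_Z$ is binary. The outcome is $Y=Y_D$, where $Y_0$ and $Y_1$ lie in a finite set $\mathcal Y$. Taking $|\mathcal Y|=1$ means that only the first stage is used. We exclude the case $G=|\mathcal Y|=1$, in which the model has no testable content. The null hypothesis is the conditional LATE (CLATE) model.

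**Assumption 1 (CLATE).** *$(\{D_z\}_z,Y_0,Y_1)\perp Z\mid X$. For each pair $z,z'$, either $D_z\ge D_{z'}$ almost surely or $D_z\le D_{z'}$ almost surely.*

Judge $z$ is described by the vector
$$p_z=\big(P(Y=y,D=d\mid Z=z,X=x)\big)_{x,y,d}\in\mathbb R^r,\qquad r=2G|\mathcal Y|.$$
We call $p=(p_1,\dots,p_J)$ a configuration, and write $\mathcal P_0$ for the set of configurations that Assumption 1 can generate. Differences between judges lie in the space $V$ of vectors whose entries sum to zero within each cell. Define
$$\mathcal K=\{v\in V:\ v_{x,y,1}\ge0\ge v_{x,y,0}\text{ for all }x,y\}.$$
This polyhedral cone contains no line and has nonempty interior in $V$, and $\dim V\ge2$. Write $v\preceq v'$ if $v'-v\in\mathcal K$. A *chain* is a set in which any two points are comparable under $\preceq$. Norms of vectors and tensors are Euclidean.

The following lemma restates the inequalities of Balke and Pearl (1997), Heckman and Vytlacil (2005) and Kitagawa (2015), with the unknown common ranking of Chen and Xie (2022).

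**Lemma 1.** *$p\in\mathcal P_0$ if and only if $\{p_1,\dots,p_J\}$ is a chain.*

*Proof.* If $D_{z'}\ge D_z$, the $(x,y,d)$ entry of $p_{z'}-p_z$ is $(2d-1)P(Y_d=y,D_{z'}>D_z\mid X=x)$, so $p_z\preceq p_{z'}$.

Conversely, label the judges so that $p_1\preceq\dots\preceq p_J$. In cell $x$, give the always takers the $Y_1$-masses $p_1(x,\cdot,1)$ and the never takers the $Y_0$-masses $p_J(x,\cdot,0)$. Give those first treated by judge $z+1$ the $Y_1$-masses $(p_{z+1}-p_z)(x,\cdot,1)$ and the $Y_0$-masses $(p_z-p_{z+1})(x,\cdot,0)$. These are nonnegative and have the same total. Draw $Z$ independently given $X$. ∎

**Assumption 2 (Sampling).** *For each judge $z$ and cell $x$, we observe $n_{zx}$ draws of $(Y,D)$, where $n\le n_{zx}\le\bar c\,n$. The counts are treated as fixed, and all draws are independent. As $J\to\infty$, the quantities $G$, $\mathcal Y$ and $\bar c$ stay fixed, while $n$ may stay fixed or grow.*

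A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ at every $p\in\mathcal P_0$. We study power against the following alternatives, under which a judge's label says nothing about the judge's rank.

**Assumption 3 (Alternatives).** *$p_z=p^0+s\theta_z$, where $p^0$ is fixed and has positive entries, and $s=s_J\to0$. The $\theta_z$ are independent draws from a fixed distribution $\nu$ on $V$ with mean zero and bounded support.*

The signal-to-noise ratio per judge is $\lambda=ns^2$. If $\nu$ moves the propensity score, the concentration parameter is of order $J\lambda$. The condition $J\lambda^2\to\infty$ is then the usual requirement for consistent estimation with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

Power is averaged over the $\theta_z$. We call $\nu$ *detectable* if some sequence of level-$\alpha$ tests has power tending to one. We call it *undetectable* if every such sequence has limiting power at most $\alpha$.

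For a measure $\mu$ on $V$, let $M_j(\mu)=\int v^{\otimes j}d\mu(v)$ and $M_{2:k}(\mu)=(M_2(\mu),\dots,M_k(\mu))$. The latter lies in the space $\mathcal T_k$ of lists of symmetric tensors on $V$ of orders $2,\dots,k$. A *chain distribution* is a mean-zero distribution supported on a finite chain in $V$. Let $\mathcal M_k(R)$ be the set of vectors $M_{2:k}(\mu)$ of chain distributions supported in the ball of radius $R$, and put
$$\mathcal M_k=\bigcup_R\mathcal M_k(R),\qquad \mathcal M_k^\circ=\bigcup_R\operatorname{int}\mathcal M_k(R).$$

**Theorem 1 (Detection Boundary).** *Let Assumptions 2 and 3 hold, and let $k\ge2$ be even.*

*(i) The moment test defined below has level $\alpha$ for every $J$ and $n$. If $n\ge k$, $J\lambda^k\to\infty$ and $M_{2:k}(\nu)\notin\overline{\mathcal M_k}$, its power tends to one.*

*(ii) If $J\lambda^{k+2}\to0$ and $M_{2:k}(\nu)\in\mathcal M_k^\circ$, then $\nu$ is undetectable. If $J\lambda^2\to0$, every $\nu$ is undetectable.*

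*(iii) The set $\mathcal M_k^\circ$ is nonempty, and $\overline{\mathcal M_k}\setminus\mathcal M_k^\circ$ has Lebesgue measure zero in $\mathcal T_k$.*

When both rate conditions hold and $n\ge k$, the theorem classifies almost every moment vector. Moments of order $k+1$ can be estimated as soon as $J\lambda^{k+1}\to\infty$, but they are of no use for testing. A few very lenient and very strict judges can produce any such moments while respecting a common ranking.

We now define the test. It does not depend on $k$, $s$, $p^0$ or $\nu$. For $i\le n$, let $\xi_{zi}\in\{0,1\}^r$ record the value of $(Y,D)$ in the $i$th case of judge $z$ in each cell. These vectors are independent, with mean $p_z$ and $\|\xi_{zi}\|^2=G$. Let $\hat p_z$ be their average over $i$. For a configuration $q$ with mean $\bar q$, a point $b\in\mathbb R^r$ and $1\le j\le n$, define
$$\hat M_j(b)=\frac1J\sum_z\frac{(n-j)!}{n!}\sum_{i_1,\dots,i_j\text{ distinct}}\ \bigotimes_{l=1}^j(\xi_{zi_l}-b),\qquad M_j(q,b)=\frac1J\sum_z(q_z-b)^{\otimes j}.$$
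With $t_z=\|q_z-\bar q\|$ and $\sigma_j=\sqrt{Gj/n}$, define also
$$\omega_j(q)=\frac1J\Big(\sum_z\big[(t_z+\sigma_j)^j-t_z^j\big]^2\Big)^{1/2}.$$
We say that $q$ is *accepted* if
$$\|\hat M_j(\bar q)-M_j(q,\bar q)\|\le\frac{2j\,\omega_j(q)}{\sqrt\alpha}\ \ (1\le j\le n),\qquad \max_z\|\hat p_z-q_z\|\le\sqrt{\frac{r\log(4rJ/\alpha)}{2n}}.\tag{1}$$
The *moment test* rejects if no $q\in\mathcal P_0$ is accepted.

The proof of the theorem rests on three lemmas. The first describes the accepted configurations.

**Lemma 2.** *The true configuration $p$ is accepted with probability at least $1-\alpha$. Suppose also that $k\ge2$ is even, $n\ge k$, $J\lambda^k\to\infty$ and $\max_z\|p_z-p^0\|\le Cs$ for a constant $C$. Then, uniformly over such $p$ and over accepted $q$,*
$$\|\bar q-\bar p\|=o_P(s),\qquad \|M_j(q,\bar q)-M_j(p,\bar p)\|=o_P(s^j)\quad(j\le k).$$

*Proof.* Fix $z$, and put $\delta=p_z-\bar p$ and $\eta_i=\xi_{zi}-p_z$. The term of judge $z$ in $\hat M_j(\bar p)$ equals
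$$\sum_{l=0}^j\binom jl\operatorname{Sym}\big(\delta^{\otimes(j-l)}\otimes W_l\big).$$
Here $\operatorname{Sym}$ denotes symmetrization, which does not increase norms, and $W_l$ is the average of $\operatorname{Sym}\bigotimes_{i\in I}\eta_i$ over subsets $I$ of size $l$.

For $l\ge1$, the terms of this average have mean zero and are uncorrelated. Hence $E\|W_l\|^2\le G^l/\binom nl\le\sigma_j^{2l}$. By Minkowski's inequality and independence across judges, the errors $\varepsilon_j=\|\hat M_j(\bar p)-M_j(p,\bar p)\|$ satisfy
$$E\varepsilon_j^2\le\omega_j(p)^2.\tag{2}$$
The first condition in (1) therefore fails at $p$ with probability at most $\sum_j\alpha/(4j^2)<\alpha/2$. The second fails with probability at most $\alpha/2$, by Hoeffding's inequality and a union bound.

Now let $q$ be accepted, and put $h=\|\bar q-\bar p\|$. The case $j=1$ of (1) gives
$$h\le\varepsilon_1+2\sqrt{G/(\alpha nJ)}.\tag{3}$$
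Moving the center from $\bar p$ to $\bar q$ transforms $\hat M_j(\cdot)$ and $M_j(p,\cdot)$ by the same binomial formula. Together with (1), this gives
$$\|M_j(q,\bar q)-M_j(p,\bar q)\|\le\frac{2j\,\omega_j(q)}{\sqrt\alpha}+\sum_{l=1}^j\binom jl\varepsilon_l\,h^{j-l}.\tag{4}$$

For any configuration $q$, let $\rho(q)=(J^{-1}\sum_zt_z^k)^{1/k}$. For $j\le k$ we have
$$(t+\sigma)^j-t^j\le j2^{j-1}(\sigma^j+\sigma t^{j-1}),\qquad \Big(\sum_zt_z^{2j-2}\Big)^{1/2}\le\rho^{j-1}J^{\max\{1/2,(j-1)/k\}}\le\rho^{j-1}J^{1-1/k}.$$
It follows that $\omega_j(q)\le j2^{j-1}(\sigma_k^jJ^{-1/2}+\sigma_k\rho^{j-1}J^{-1/k})$. Since $\sigma_k/s=\sqrt{Gk/\lambda}=o(J^{1/(2k)})$, we obtain, uniformly in $q$,
$$\omega_j(q)/s^j\le o(1)\big(1+(\rho(q)/s)^{j-1}\big).\tag{5}$$

Because $\rho(p)=O(s)$, (2) and (5) give $\varepsilon_j=o_P(s^j)$. Then (3) gives $h=o_P(s)$, so $M_j(p,\bar q)-M_j(p,\bar p)=o_P(s^j)$.

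As $k$ is even, $\rho(q)^k$ is the inner product of $M_k(q,\bar q)$ with the tensor $I^{\otimes k/2}$, whose norm is $r^{k/4}$. Thus (4) and (5) with $j=k$ give
$$(\rho(q)/s)^k\le O_P(1)+o(1)(\rho(q)/s)^{k-1}.$$
So $\rho(q)=O_P(s)$, and the right side of (4) is $o_P(s^j)$. ∎

The next lemma shows that matching moments makes two populations of judges hard to tell apart. Let $Q_\mu$ be the law of the sample when the $\theta_z$ are drawn from $\mu$. Let $p_{\min}$ be the smallest entry of $p^0$, and put $a_0=\bar cG/p_{\min}^2$.

**Lemma 3.** *Let $\mu$ and $\mu'$ be mean-zero distributions on the ball of radius $R$ in $V$, with the same moments through order $L$. Suppose $sR\le p_{\min}/2$, and put $a=a_0\lambda R^2$. Then*
$$\chi^2(Q_{\mu'},Q_\mu)\le\exp\Big(4Je^{2a}\frac{a^{L+1}}{(L+1)!}\Big)-1.$$

*Proof.* Consider one judge, who has at most $\bar cGn$ cases. Let $c_i$ be the value of $(X,Y,D)$ in case $i$. The likelihood ratio relative to $p^0$ is $\mathcal L_\theta=\prod_i(1+s\theta_{c_i}/p^0_{c_i})$. Since $\theta$ sums to zero in each cell,
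$$E_{p^0}[\mathcal L_\theta\mathcal L_{\theta'}]=\prod_i(1+b_i),\qquad b_i=s^2\sum_{c\text{ in the cell of case }i}\theta_c\theta'_c/p^0_c .$$
Expand the product in elementary symmetric polynomials of the $b_i$. The one of order $j$ has degree $j$ in $\theta$ and is bounded in absolute value by $a^j/j!$. It integrates to zero against $\mu-\mu'$ when $j\le L$. Hence
$$E_{p^0}\Big(\int\mathcal L_\theta\,d(\mu-\mu')\Big)^2\le4\sum_{j>L}\frac{a^j}{j!}\le4e^a\frac{a^{L+1}}{(L+1)!}.$$
Jensen's inequality, the bound $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and the zero mean of $\mu$ give $\int\mathcal L_\theta\,d\mu\ge e^{-a}$. So the divergence for one judge is at most $4e^{2a}a^{L+1}/(L+1)!$. Finally, $1+\chi^2$ is multiplicative across judges. ∎

The last lemma shows that the next odd moment is unrestricted.

**Lemma 4.** *Let $k\ge2$ be even. The set $\mathcal M_k^\circ$ is nonempty. If $M_{2:k}(\nu)\in\mathcal M_k^\circ$, some chain distribution has the same moments as $\nu$ through order $k+1$.*

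*Proof.* Let $N$ be the dimension of the space of polynomials on $V$ of degree at most $k+1$, and fix $u\in\operatorname{int}\mathcal K$. Take balls around $u,2u,\dots,Nu$ so small that any choice of one point from each is a chain in $\operatorname{int}\mathcal K$. No nonzero polynomial vanishes on a ball. We can therefore choose these points $u_1,\dots,u_N$ in turn, each one lowering the dimension of the space of polynomials that vanish at the points chosen so far. Signed measures on $\{u_i\}$ then realize every list of moments of orders $0,\dots,k+1$, with weights that depend linearly on the list.

The uniform distribution on $\{\pm u_i\}$ is a chain distribution. Adding small signed measures on $\{u_i\}$ with zero mass and zero mean covers a neighborhood of its moment vector. This proves the first claim.

Suppose now that $M_{2:k}(\nu)\in\operatorname{int}\mathcal M_k(R)$. Let $\tau_t$ put mass $t^{-k-1/2}$ on each of the points $\pm tu_i$. Its odd moments vanish. Its total mass $\epsilon_t$ and its moments through order $k$ tend to zero as $t\to\infty$. For large $t$, there is therefore a chain distribution $\mu_t$ in the ball of radius $R$ with
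$$(1-\epsilon_t)M_{2:k}(\mu_t)+M_{2:k}(\tau_t)=M_{2:k}(\nu).$$
The tensor $T_t=M_{k+1}(\nu)-(1-\epsilon_t)M_{k+1}(\mu_t)$ is bounded in $t$. Choose weights $w_i$, bounded in $t$, such that $\sum_iw_i\delta_{u_i}$ has zero moments of orders $0,\dots,k$ and has moment $T_t$ of order $k+1$. Put
$$\mu=(1-\epsilon_t)\mu_t+\tau_t+t^{-k-1}\sum_iw_i\delta_{tu_i}.$$
This measure has mass one, mean zero and the required moments. For large $t$ it is nonnegative, because $t^{-k-1}=o(t^{-k-1/2})$. For large $t$ its support is also a chain, because $-tu_i\preceq v\preceq tu_i$ whenever $\|v\|\le R$. ∎

*Proof of Theorem 1.* (i) The level follows from Lemma 2. By that lemma and the law of large numbers, $M_j(q,\bar q)/s^j\to M_j(\nu)$ in probability for $j\le k$, uniformly over accepted $q$. If $q\in\mathcal P_0$, the empirical distribution of $(q_z-\bar q)/s$ is a chain distribution, so its moment vector lies in $\mathcal M_k$. Since $M_{2:k}(\nu)$ is at a positive distance from $\mathcal M_k$, with probability tending to one no such $q$ is accepted.

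(ii) Take $\mu$ from Lemma 4. Lemma 3 with $L=k+1$ gives $\chi^2(Q_\nu,Q_\mu)=O(J\lambda^{k+2})\to0$. For large $J$, every configuration drawn from $\mu$ lies in $\mathcal P_0$ by Lemma 1. A level-$\alpha$ test therefore rejects with probability at most $\alpha$ under $Q_\mu$, and at most $\alpha+o(1)$ under $Q_\nu$. For the second claim, take $\mu=\delta_0$ and $L=1$.

(iii) Nonemptiness is part of Lemma 4. A subset of a chain is a chain. By Carathéodory's theorem, it is therefore enough to use chain distributions with at most $1+\dim V+\dim\mathcal T_k$ atoms. So $\mathcal M_k$ and each $\mathcal M_k(R)$ are polynomial images of semialgebraic sets. Such images are semialgebraic, and the boundary of a semialgebraic set has lower dimension than the ambient space (Bochnak et al., 1998, Chapter 2). The claim follows from
$$\overline{\mathcal M_k}\setminus\mathcal M_k^\circ\subset\partial\mathcal M_k\cup\bigcup_{R\in\mathbb N}\partial\mathcal M_k(R).\qquad∎$$

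## 3 Implications

We first make the case $k=2$ explicit. Let $\Sigma$ be the covariance matrix of $\nu$, and define
$$\mathcal C=\Big\{\sum_iv_iv_i':\ v_i\in\mathcal K\Big\}.$$
For first-stage data, $\mathcal K$ is the nonnegative orthant in the coordinates given by the $G$ propensity scores. In those coordinates $\mathcal C$ is the cone of *completely positive* matrices. Let $\tilde\Sigma$ denote the covariance matrix of the $G$ propensity coordinates of $\theta_z$ when $|\mathcal Y|=1$, and of the signed coordinates $(2d-1)\theta_z(x,y,d)$ otherwise.

**Corollary 1 (Complete Positivity).** *Let Assumptions 2 and 3 hold, with $n\ge2$, $J\lambda^2\to\infty$ and $J\lambda^4\to0$.*

*(i) $\nu$ is detectable if $\Sigma\notin\mathcal C$, and undetectable if $\Sigma\in\operatorname{int}\mathcal C$.*

*(ii) Suppose that only the first stage is used and $G\le4$, or that the outcome is binary and $G=1$. Then $\nu$ is detectable if some entry of $\tilde\Sigma$ is negative. It is undetectable if all entries are positive and $\Sigma$ is nonsingular on $V$.*

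*(iii) Suppose that only the first stage is used and $G\ge5$. Then $\nu$ is detectable if, for some five cells indexed modulo 5,*
$$\sum_x\tilde\Sigma_{x,x}+2\sum_x\tilde\Sigma_{x,x+2}<2\sum_x\tilde\Sigma_{x,x+1}.\tag{6}$$
*This can happen when $\tilde\Sigma$ is positive definite and all its entries are positive.*

Part (ii) both justifies the subsample check and limits what can be concluded from it. Take two cells in which a judge's leniencies are nearly independent, with a small positive correlation. About half of all pairs of judges are then ranked in opposite ways in the two cells. The instruments are strong enough for consistent estimation, yet no test of the first stage has any asymptotic power beyond its level. With a binary outcome and no covariates, the signs of six covariances similarly exhaust the joint testable content of independence, exclusion and monotonicity.

*Proof of Corollary 1.* (i) We show that $\overline{\mathcal M_2}=\mathcal C$ and $\mathcal M_2^\circ=\operatorname{int}\mathcal C$. The cone $\mathcal C$ is closed, being generated by a compact convex set of matrices with trace one. It has nonempty interior, because no nonzero quadratic form vanishes on $\mathcal K$.

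If $v$ and $\tilde v$ are independent draws from a chain distribution, its covariance matrix is $\frac12E(v-\tilde v)(v-\tilde v)'$, and $v-\tilde v\in\mathcal K\cup(-\mathcal K)$. Hence $\mathcal M_2\subset\mathcal C$.

Conversely, let $\Sigma\in\operatorname{int}\mathcal C$. The convex cone generated by $\{vv':v\in\operatorname{int}\mathcal K\}$ is dense in $\mathcal C$, so it contains the vertices of a simplex with $\Sigma$ in its interior. Thus there are $v_1,\dots,v_N\in\operatorname{int}\mathcal K$ and a constant $C$ such that every matrix near $\Sigma$ has the form $\sum_ic_iv_iv_i'$ with $0\le c_i\le C$. Choose positive $t_1,\dots,t_N$ in turn, so large that $t_1v_1\preceq\dots\preceq t_Nv_N$ and $C\sum_it_i^{-2}\le1$. Put mass $c_i/(2t_i^2)$ on each of $\pm t_iv_i$, and the rest on zero. This is a chain distribution with covariance matrix $\sum_ic_iv_iv_i'$, and its atoms do not depend on the $c_i$. Hence $\Sigma\in\mathcal M_2^\circ$. Theorem 1 now applies.

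(ii) In each case $\mathcal K=\{v\in V:Av\ge0\}$ and $\tilde\Sigma=A\Sigma A'$, where $A$ has at most four rows and is injective on $V$. If $\Sigma\in\mathcal C$, the entries of $\tilde\Sigma$ are nonnegative.

Conversely, a positive semidefinite matrix of order at most four with nonnegative entries can be written as $\sum_iw_iw_i'$ with $w_i\ge0$ (Maxfield and Minc, 1962). Apply this to $\tilde\Sigma$. Each $w_i$ lies in the range of $\tilde\Sigma$, so $w_i=Av_i$ for some $v_i\in\mathcal K$. Injectivity gives $\Sigma=\sum_iv_iv_i'\in\mathcal C$. The strict conditions in the statement are open, so they place $\Sigma$ in $\operatorname{int}\mathcal C$.

(iii) We use Horn's quadratic form (Hall and Newman, 1963):
$$\sum_xv_x^2+2\sum_xv_xv_{x+2}-2\sum_xv_xv_{x+1}=(v_1-v_2+v_3+v_4-v_5)^2+4v_2v_4+4v_3(v_5-v_4).$$
The left side is invariant under rotation of the indices, so we may assume that $v_4$ is the smallest coordinate. The form is then visibly nonnegative for $v\ge0$. Hence (6) implies $\Sigma\notin\mathcal C$.

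For an example, take the circulant matrix with first row $(1,\,0.6,\,0.05,\,0.05,\,0.6)$. Its smallest eigenvalue is about $0.06$, and (6) reads $5.5<6$. For $G>5$, extend it by a unit diagonal and small positive entries. Every positive semidefinite matrix is the covariance matrix of some bounded mean-zero distribution. ∎

The next corollary shows that every threshold in the hierarchy occurs, and that every violation is eventually reached.

**Corollary 2 (The Hierarchy).** *Let Assumptions 2 and 3 hold.*

*(i) For every even $k\ge2$, there is a $\nu$ that is undetectable when $J\lambda^k\to0$, and detectable when $J\lambda^k\to\infty$ and $n\ge k$.*

*(ii) If the support of $\nu$ is not a chain, there is an even $k$ such that $\nu$ is detectable when $J\lambda^k\to\infty$ and $n\ge k$.*

*Proof.* (i) Since $\dim V\ge2$ and $\mathcal K$ contains no line, there is a $w\in V$ outside $\mathcal K\cup(-\mathcal K)$. By separation, there are linear functions $\ell_1,\ell_2$, both nonnegative on $\mathcal K$, with $\ell_1(w)>0>\ell_2(w)$. Define
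$$\Psi(\mu)=\iint\ell_1(v-\tilde v)^{k-1}\ell_2(v-\tilde v)\,d\mu(v)\,d\mu(\tilde v).$$
For mean-zero distributions, this is a polynomial in $M_{2:k}(\mu)$. It is nonnegative for chain distributions, and hence on $\overline{\mathcal M_k}$.

Take a chain distribution $\mu_0$ with $M_{2:k-2}(\mu_0)\in\mathcal M_{k-2}^\circ$, or $\mu_0=\delta_0$ if $k=2$. Put
$$\nu_t=(1-2t^{1-k})\mu_0+t^{1-k}(\delta_{tw}+\delta_{-tw}).$$
As $t\to\infty$, the moments of $\nu_t$ through order $k-2$ converge to those of $\mu_0$. At the same time $\Psi(\nu_t)=4t\,\ell_1(w)^{k-1}\ell_2(w)+O(1)\to-\infty$. Fix a large $t$ and apply both parts of Theorem 1.

(ii) Suppose that $M_{2:k}(\nu)\in\overline{\mathcal M_k}$ for all even $k$. Then all moments of some sequence of chain distributions $\mu_i$ converge to those of $\nu$. As $\nu$ has bounded support, $\mu_i\to\nu$ weakly. The set of incomparable pairs is open and has $\mu_i\otimes\mu_i$-measure zero, so it has $\nu\otimes\nu$-measure zero. It therefore contains no pair of support points of $\nu$, a contradiction. ∎

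The hierarchy collapses if the index $m$ is known.

**Corollary 3 (Known Ranking).** *Let Assumptions 2 and 3 hold, with $n\ge2$ and $J\lambda^2\to\infty$. Suppose the researcher is given a ranking of the judges, which may depend on $p$ but not otherwise on the sample. Let the null hypothesis also require $p_z$ to increase along that ranking. Then every $\nu$ whose support is not a chain is detectable.*

*Proof.* Let $\Delta_0=\inf_\Gamma\int\operatorname{dist}(v,\Gamma)\,d\nu(v)$, where $\Gamma$ ranges over chains in $V$. Take small balls around two incomparable support points. Every chain stays a fixed distance away from one of them, so $\Delta_0>0$.

Split the judges into $N$ groups of consecutive ranks, with sizes differing by at most one. Reject unless some $q$ that increases along the ranking is accepted within every group, with $\alpha/N$ in place of $\alpha$. This test has level $\alpha$.

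Suppose such a $q$ is accepted. By Lemma 2 with $k=2$, its group means $\bar q^{\,g}$ and its within-group root mean square dispersions equal those of $p$, up to $o_P(s)$. Choose a linear function $\ell$ with $\|v\|\le\ell(v)$ on $\mathcal K$. In a group with $1<g<N$, both $q_z$ and $\bar q^{\,g}$ lie between $\bar q^{\,g-1}$ and $\bar q^{\,g+1}$. Hence
$$\|q_z-\bar q^{\,g}\|\le2\ell(\bar q^{\,g+1}-\bar q^{\,g-1}).$$
These bounds sum over $g$ to at most $4\ell(\bar q^{\,N}-\bar q^{\,1})\le Cs+o_P(s)$, where $C$ does not depend on $N$. In the two outer groups, the dispersion of $p$ is $O(s)$.

The average distance from $p_z$ to the chain $\{\bar q^{\,g}\}$ is therefore at most $C's/N+o_P(s)$. It is also at least $s\Delta_0-o_P(s)$, because the empirical distribution of the $\theta_z$ converges to $\nu$ in Wasserstein distance. For $N>C'/\Delta_0$, the test rejects with probability tending to one. ∎

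## 4 Stronger Instruments

In many applications the first-stage $F$ statistic is bounded away from one, so $\lambda$ does not vanish. If $n\to\infty$, Corollary 2 then makes every fixed violation detectable, and the question becomes how small a violation can be found. Define
$$\Delta(p)=\inf_{q\in\mathcal P_0}\frac1J\sum_z\|p_z-q_z\|.$$
Up to constants, this is the smallest share of cases whose records must be changed for the population to fit the model. Let
$$\mathcal P_1(\delta)=\Big\{p:\ \max_z\|p_z-p^0\|\le s,\ \Delta(p)\ge\delta\Big\},\qquad \kappa=\frac{\log J}{\log(e+\lambda^{-1}\log J)}.$$
Here $p^0$ is again fixed with positive entries, and $\lambda=ns^2$. Note that $\kappa\le\log J$, and that $\kappa\to\infty$ exactly when $\lambda\ge J^{-o(1)}$.

**Theorem 2 (Separation Rate).** *Let Assumption 2 hold, with $s\to0$, $\lambda\le\log J$, $\kappa\to\infty$ and $n\ge\kappa$. There are constants $c,C>0$, depending only on $G$, $\mathcal Y$, $\bar c$ and $p^0$, with the following properties.*

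*(i) The power of the moment test tends to one uniformly over $\mathcal P_1(Cs/\kappa)$.*

*(ii) For every sequence of level-$\alpha$ tests, the smallest power over $\mathcal P_1(cs/\kappa)$ is at most $\alpha+o(1)$.*

When $\lambda$ is constant, the smallest uniformly detectable violation is a fraction of order $\log\log J/\log J$ of the spread in judge behavior. This has the same form as the rate for learning a bounded mixing distribution (Wu and Yang, 2020). Taking $\lambda=\log J$ shows that, if $n/\log J\to\infty$, no test can detect all violations of size $c'/\sqrt{n\log J}$. At a given caseload, adding judges improves this bound only logarithmically.

*Proof of Theorem 2.* Put $\beta=\sqrt{e+\lambda^{-1}\log J}$, so that $\beta^\kappa=J^{1/2}$. The constants $C_1,C_2,\dots$ do not depend on $J$, $n$ or $s$, and $J$ is taken large.

(i) Let $k$ be the largest even integer not exceeding $c_1\kappa$, where $c_1\in(0,1)$ is a small constant. By (2) and Hoeffding's inequality, with probability tending to one uniformly in $p$,
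$$\varepsilon_j\le J^{1/8}\omega_j(p)\quad(j\le k),\qquad\max_z\|\hat p_z-p_z\|\le\sqrt{r\log J/n}.$$
Work on this event, and let $q\in\mathcal P_0$ be accepted.

Since $\sqrt{\log J/n}\le\beta s$, the second condition in (1) gives $\max_z\|q_z-p^0\|\le C_1\beta s$. Also $\sigma_k\le\sqrt G\beta s$. So $\omega_j(p)$ and $\omega_j(q)$ are at most $J^{-1/2}(C_2\beta s)^j$ for $j\le k$. By (3), $h=O(sJ^{-3/8}\lambda^{-1/2})$, so $h\le s$. Then (4) gives
$$\|M_j(q,\bar q)-M_j(p,\bar q)\|\le J^{-3/8}(C_3\beta s)^j\le J^{-1/4}s^j\qquad(j\le k),$$
where the last step holds once $c_1$ is small enough that $(C_3\beta)^k\le J^{1/8}$.

Let $\mu_p$ and $\mu_q$ be the empirical distributions of $(p_z-\bar q)/(3s)$ and $(q_z-\bar q)/(3s)$. Their moments through order $k$ differ by at most $J^{-1/4}$, and $\mu_p$ is supported in the unit ball. Reducing $c_1$ if necessary, we have $J^{-1/4}\le2^{-k}$ and
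$$\int\|v\|^kd\mu_q\le1+r^{k/4}J^{-1/4}\le2.$$

Let $f$ be 1-Lipschitz on $\mathbb R^r$ with $f(0)=0$, and let $1\le L\le k$. By the multivariate Jackson theorem (Timan, 1963, Section 5.3), some polynomial $P$ of degree at most $L$ satisfies $|f-P|\le C_4/L$ on $[-2,2]^r$. This polynomial is bounded by a constant on the cube. Expanding it in products of Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C_5^L$, where $C_5\ge1$. Outside the cube, $|f|+|P|\le2(2C_5)^L(\|v\|/2)^k$. Therefore
$$\Big|\int f\,d(\mu_p-\mu_q)\Big|\le\frac{2C_4}L+C_5^L\,2^{-k}+4(2C_5)^L\,2^{-k}.$$
Take $L$ to be the largest integer with $(2C_5)^L\le2^{k/2}$. The right side is then at most $C_6/\kappa$.

By Kantorovich duality, this bounds the Wasserstein distance between $\mu_p$ and $\mu_q$. By Birkhoff's theorem, that distance is attained by a permutation of the judges. Since $\mathcal P_0$ is invariant under permutations, $\Delta(p)\le3C_6s/\kappa$. So the test rejects on the event above whenever $p\in\mathcal P_1(Cs/\kappa)$ with $C>3C_6$.

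(ii) Fix $u\in\operatorname{int}\mathcal K$ and $w\in V\setminus(\mathcal K\cup(-\mathcal K))$, both of norm at most $1/2$, such that $u\pm w\in\mathcal K$. Let $L=\lceil C_7\kappa\rceil$ and $F=2L+1$. For independent uniform angles $\phi$ and $\psi$, let $\mu$ and $\mu'$ be the laws of
$$u\cos\phi+\frac{w}{F+2}\sin^2\!\phi\,\cos(F\phi)\qquad\text{and}\qquad u\cos\phi+\frac{w}{F+2}\sin^2\!\phi\,\cos\psi .$$
Both have mean zero and are supported in the unit ball.

The support of $\mu$ is a chain. Indeed, $\sin^2\!\phi\,\cos(F\phi)$ is a polynomial in $\cos\phi$ whose derivative is at most $F+2$ in absolute value on $[-1,1]$. Any two support points therefore differ by a multiple of $u+tw$ with $|t|\le1$.

The two laws have the same moments through order $L$. For $i+j\le L$, the trigonometric polynomial $\cos^i\!\phi\,\sin^{2j}\!\phi$ has degree less than $F$. It is therefore orthogonal to every nonconstant harmonic of $\cos^j(F\phi)$, so replacing $F\phi$ by $\psi$ leaves the mixed moment unchanged.

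Apply Lemma 3 with $R=1$, so that $a=a_0\lambda\le a_0\log J$. The ratio $\kappa/(\lambda\beta)$ is bounded away from zero, because $\lambda^{-1}\log J\ge1$. For large $C_7$ we thus have $ea/L\le1/\beta$, and
$$Je^{2a}\frac{a^{L+1}}{(L+1)!}\le J^{1+2a_0}\beta^{-L}\le J^{1+2a_0-C_7/2}\to0 .$$
Hence every level-$\alpha$ test rejects with probability at most $\alpha+o(1)$ under $Q_{\mu'}$.

It remains to show that configurations drawn from $\mu'$ are far from $\mathcal P_0$. Let $d_0>0$ be the distance from $w$ to $\mathcal K\cup(-\mathcal K)$. If two points differ by $2tw$, their distances to any chain $\Gamma$ sum to at least $2|t|d_0$. Pairing $\psi$ with $\psi+\pi$ gives
$$\int\operatorname{dist}(v,\Gamma)\,d\mu'(v)\ge\frac{d_0\,E|\sin^2\!\phi\,\cos\psi|}{F+2}=\frac{d_0}{\pi(F+2)}.$$
The law $\mu'$ lives in a planar disc. Discretizing on a grid of side $J^{-1/4}$ shows that the empirical distribution of $J$ draws is within Wasserstein distance $O_P(J^{-1/4})$ of $\mu'$. The function $\operatorname{dist}(\cdot,\Gamma)$ is 1-Lipschitz, and $F=O(\log J)$. With probability tending to one, therefore, $p\in\mathcal P_1(cs/\kappa)$. The smallest power over this set is at most the average power under $Q_{\mu'}$ plus $o(1)$. ∎

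## 5 Ordered Treatment Levels

Now let $D$ take values in $\{1,\dots,H\}$, with potential outcomes $Y_1,\dots,Y_H$. Assumption 1 keeps its form and becomes the ordered CLATE model of Chen and Xie (2022). Define $p_z$, $V$ and $\mathcal P_0$ as before, with $r=GH|\mathcal Y|$, and assume that $\dim V\ge2$. Writing $\mathbf e$ for unit vectors, let $\mathcal K$ be the cone generated by
$$\mathbf e_{x,y',d'}-\mathbf e_{x,y,d},\qquad d'>d.$$
For $H=2$ this is the cone of Section 2.

**Corollary 4 (Ordered Treatment Levels).** *With this cone, Theorems 1 and 2 and Corollaries 1(i), 2 and 3 hold under the same conditions. If only the first stage is used, let $\tilde\Sigma$ be the covariance matrix of the coordinates corresponding to $P(D>d\mid Z=z,X=x)$, for $d<H$. Then the conclusion of Corollary 1(ii) holds when $G(H-1)\le4$, and that of Corollary 1(iii), applied to five of these coordinates, holds when $G(H-1)\ge5$.*

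*Proof.* The earlier proofs use the model only through three facts.

First, $\mathcal K$ is polyhedral, has nonempty interior in $V$, and contains no line. This holds because the generators span $V$, and each of them raises the mean treatment level, summed over cells, by at least one.

Second, $\mathcal P_0$ is invariant under permutations of the judges, and each of its members is a chain. Invariance is clear. If $D_{z'}\ge D_z$, then within each cell $p_{z'}-p_z$ is the expectation of a vector that is either zero or a generator.

Third, every chain close enough to $p^0$ lies in $\mathcal P_0$. This is the only part of the converse in Lemma 1 that the lower bounds use. To prove it, order the chain and write each increment $p_{z+1}-p_z$ as a nonnegative combination of generators. The coefficients sum to at most the increase in the summed mean treatment level. Near $p^0$, this is less than every entry of $p_z$. In each cell, the coefficients can therefore serve as the flows of a Markov chain on the pairs $(y,d)$, indexed by $z$, with marginal distributions $p_z$. This Markov chain either stays in place or moves to a higher $d$. Let $D_z$ be its treatment level at step $z$. It carries a single value of $y$ while at level $d$, and we call that value $Y_d$. Define $Y_d$ arbitrarily at levels it never visits, and draw $Z$ independently given $X$. Then Assumption 1 holds.

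For first-stage data, $\mathcal K$ is the nonnegative orthant in the $G(H-1)$ coordinates $P(D>d\mid Z=z,X=x)$. The proofs of Corollary 1(ii) and (iii) then apply unchanged. ∎

## 6 Conclusion

With many unranked judges, the testable content of the conditional LATE model depends on the strength of the instrument. In the setting studied here, it grows by two moments at a time, beginning with complete positivity of the covariance matrix of judge effects. This identifies a range in which the cross-subsample sign check is all that can be done, and shows what to add when there are five or more cells.

Several limits should be kept in mind. The number of cells and outcome values is fixed. Theorem 1 does not classify a null set of moment vectors, and it does not give the power envelope when $J\lambda^k$ converges to a positive constant. Theorem 2 gives no matching upper bound for $\lambda>\log J$. Finally, the moment test uses conservative constants, and we have not studied how to compute it efficiently beyond the second-order restrictions stated above.
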